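\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the last-iterate convergence of stochastic momentum methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heavy ball and Nesterov momentum are both instances of the stochastic unified momentum method. Xu, Liu, Lu, Kong and Mandic proved that, on a smooth non-convex objective, the expected gradient norm at the last iterate of this method tends to zero and the expected objective value converges. We give a short, self-contained proof of their theorem. It rests on three one-step inequalities and on the convergence of bounded monotone sequences. The main observation is that the cube of the root mean square gradient norm, along a standard auxiliary sequence, is non-increasing up to summable errors. This replaces the usual level-crossing argument by one line of algebra. The proof also dispenses with the assumption on the ratio of consecutive step sizes, and it gives convergence of the gradient in mean square.
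\end{abstract}

\end{frontmatter}

\section{Introduction}

Training a neural network leads to the problem
\begin{equation}
\min_{x\in\mathbb{R}^d} f(x),
\end{equation}
in which the expected loss $f$ is smooth, possibly non-convex, and accessible only through noisy gradients. Stochastic gradient descent (SGD) \cite{Robbins} takes the steps $x_{t+1}=x_t-\eta_tg_t$, where $g_t$ is an unbiased estimate of $\nabla f(x_t)$. The classical requirement on the step sizes $\eta_t>0$ is
\begin{equation}\label{eq:steps}
\sum_{t=1}^\infty\eta_t=\infty,\qquad \sum_{t=1}^\infty\eta_t^2<\infty .
\end{equation}
In practice one usually adds the momentum of Polyak \cite{Polyak} or of Nesterov \cite{Nesterov}. The unified analyses of these two methods in \cite{Yang,Yan} control $\min_{t\in[T]}\E\|\nabla f(x_t)\|^2$, and so concern the best iterate. Xu, Liu, Lu, Kong and Mandic \cite[Theorem 3.1]{Xu} proved the \textit{last-iterate convergence}
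\begin{equation}\label{eq:source}
\lim_{t\to\infty}\E\|\nabla f(x_t)\|=0,\qquad \lim_{t\to\infty}\E[f(x_t)]=F^*\in\mathbb{R}.
\end{equation}
They assume \eqref{eq:steps}, a lower-bounded objective with Lipschitz gradient, a uniform bound on $\E\|g_t\|^2$, and $\eta_{t-1}/\eta_t\to1$.

The difficulty in such results is that a descent estimate yields only $\sum_t\eta_t\E\|\nabla f(x_t)\|^2<\infty$, which leaves room for occasional large gradients. The usual way to exclude them is a level-crossing argument: assume that the gradient norm oscillates, construct two interlacing sequences of crossing times, and estimate the sums between them to reach a contradiction. This argument underlies the analysis of SGD in \cite{Bertsekas}, the sequence lemmas in \cite{Alber,Mairal,Orabona} and \cite[Lemma 3.1]{Xu}, and the general convergence theorem of Li and Milzarek \cite{Li}. Under other noise assumptions, almost sure convergence of momentum methods was obtained by Liu and Yuan \cite{LiuYuan} from the lemma of \cite{Orabona}, and by Qiu, Ma and Milzarek \cite{Qiu} from estimates over time windows. Jin et al.\ \cite{Jin} study almost sure and mean-square stationarity under further conditions on the objective and on the moments of the noise.

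This leaves two questions about \eqref{eq:source}:
\begin{itemize}
\item[1)] Does it follow from one-step inequalities alone, with no crossing times or time windows?
\item[2)] Is the condition $\eta_{t-1}/\eta_t\to1$ needed?
\end{itemize}

The answers are yes and no, respectively. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:source} by applying one elementary lemma three times: to the momentum, to the objective, and to the cube of the root mean square gradient norm. The first two applications are standard. The third adapts a device of Tao \cite{Tao} from continuous-time control theory, and it eliminates the crossing argument.
\item The same proof gives the stronger conclusion $\E\|\nabla f(x_t)\|^2\to0$, for every step size sequence satisfying \eqref{eq:steps}.
\end{itemize}

Section 2 recalls the method and its auxiliary sequence. Section 3 gives the proof and compares it with earlier ones, and Section 4 concludes. The algorithm is unchanged, so we refer to \cite{Xu} for experiments.\\

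\noindent{\bf Notations.} The Euclidean norm is $\|\cdot\|$, the expectation given $g_1,\dots,g_{t-1}$ is $\E_t$, and $[T]=\{1,\dots,T\}$. For a random vector $X$ we put $\rms{X}=(\E\|X\|^2)^{1/2}$. This is a Hilbert space norm, so the triangle and Cauchy--Schwarz inequalities apply to it.

\section{Stochastic unified momentum methods}

Fix $\mu\in[0,1)$ and $\lambda\in[0,1/(1-\mu)]$, and put $\tilde\lambda=(1-\mu)\lambda$. Given a point $x_1\in\mathbb{R}^d$, deterministic step sizes $\eta_t>0$ and $m_0=0$, the stochastic unified momentum (SUM) method of \cite{Xu} is
\begin{equation}\label{eq:sum}
{\rm SUM}:\quad
\begin{cases}
m_t=\mu m_{t-1}-\eta_tg_t,\\
x_{t+1}=x_t-\lambda\eta_tg_t+(1-\tilde\lambda)m_t,
\end{cases}
\qquad \E_t[g_t]=\nabla f(x_t).
\end{equation}
The choices $\lambda=0$ and $\lambda=1$ give the stochastic heavy ball and Nesterov methods. We shall use the rescaled step sizes and auxiliary points
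\begin{equation}\label{eq:aux}
\gamma_t=\frac{\eta_t}{1-\mu},\qquad z_t=x_t+c\,m_{t-1},\qquad\text{where } c=\frac{\mu(1-\tilde\lambda)}{1-\mu}\geq0 .
\end{equation}
Both $x_t$ and $z_t$ are determined by $g_1,\dots,g_{t-1}$.

\begin{remark}
The change of variables \eqref{eq:aux} is well known. Ghadimi et al.\ \cite{Ghadimi} used it for the deterministic heavy ball method, Yang et al.\ \cite{Yang} and Yan et al.\ \cite{Yan} for unified momentum, and Liu and Yuan \cite{LiuYuan} for almost sure convergence with varying step sizes.
\end{remark}

\section{Main results}

\subsection{Technical lemmas}

If $\nabla f$ is $L$-Lipschitz, integration along the segment from $x$ to $y$ gives the standard bound \cite[Lemma 1.2.3]{Nesterovbk}
\begin{equation}\label{eq:taylor}
\big|f(y)-f(x)-\nabla f(x)^T(y-x)\big|\leq\frac L2\|y-x\|^2,\qquad x,y\in\mathbb{R}^d .
\end{equation}
We need two more known facts, and we prove both. The first is a special case of \cite[Lemma 1]{Bertsekas}.

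\begin{lemma}\label{lem:mono}
Let $Y_t$ be a real sequence that is bounded below. Suppose that
\[
Y_{t+1}\leq Y_t-W_t+Z_t\qquad(t\geq1),
\]
where $W_t,Z_t\geq0$ and $\sum_tZ_t<\infty$. Then $Y_t$ has a finite limit and $\sum_tW_t<\infty$.
\end{lemma}

\begin{proof}
The sequence $U_t=Y_t+\sum_{k\geq t}Z_k$ is bounded below and satisfies $U_{t+1}\leq U_t-W_t$. Hence it converges, and $\sum_tW_t\leq U_1-\lim_tU_t$. Finally, $U_t-Y_t\to0$.
\end{proof}

The second says that the auxiliary points move without momentum.

\begin{lemma}\label{lem:aux}
For every $t\geq1$ we have $z_{t+1}=z_t-\gamma_tg_t$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum} and \eqref{eq:aux},
\[
z_{t+1}-z_t=-\lambda\eta_tg_t+\frac{1-\tilde\lambda}{1-\mu}(m_t-\mu m_{t-1})
=-\tilde\lambda\gamma_tg_t-(1-\tilde\lambda)\gamma_tg_t .\qedhere
\]
\end{proof}

\subsection{Last-iterate convergence of the SUM methods}

The next statement contains \cite[Theorem 3.1]{Xu}.

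\begin{theorem}[Last-iterate convergence]\label{thm:main}
Suppose that $f$ is bounded below and that $\nabla f$ is $L$-Lipschitz. Run \eqref{eq:sum} with step sizes satisfying \eqref{eq:steps}, and suppose that $\E\|g_t\|^2\leq G^2$ for all $t$. Then there is a finite constant $F^*$ such that
\[
\lim_{t\to\infty}\E\|\nabla f(x_t)\|=\lim_{t\to\infty}\E\|\nabla f(x_t)\|^2=0,\qquad
\lim_{t\to\infty}\E[f(x_t)]=F^* .
\]
\end{theorem}

\begin{proof}
The vectors $x_t$, $m_t$ and $z_t$ are affine in finitely many $g_k$, so they are square integrable. Since $\nabla f$ grows at most linearly and $f$ at most quadratically, all expectations below are finite. The sequence $\gamma_t$ satisfies \eqref{eq:steps}, and in particular it is bounded. Put
\[
a_t=\rms{m_{t-1}},\qquad b_t=\rms{\nabla f(z_t)},
\]
so that $\rms{z_t-x_t}=ca_t$.

\medskip\noindent\textit{Step 1: the momentum.}
Since $m_t=\mu m_{t-1}+(1-\mu)(-\gamma_tg_t)$, convexity of $\|\cdot\|^2$ gives
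\begin{equation}\label{eq:one}
a_{t+1}^2\leq a_t^2-(1-\mu)a_t^2+(1-\mu)G^2\gamma_t^2 .
\end{equation}
By Lemma \ref{lem:mono}, $\sum_ta_t^2<\infty$. In particular, $a_t\to0$.

\medskip\noindent\textit{Step 2: the objective.}
We use Lemma \ref{lem:aux}, \eqref{eq:taylor} and $\E_t[g_t]=\nabla f(x_t)$, and then the inequality $2u^Tv\geq\|u\|^2-\|u-v\|^2$:
\begin{equation}\label{eq:two}
\begin{split}
\E[f(z_{t+1})]&\leq\E[f(z_t)]-\gamma_t\E[\nabla f(z_t)^T\nabla f(x_t)]+\tfrac12LG^2\gamma_t^2\\
&\leq\E[f(z_t)]-\tfrac12\gamma_tb_t^2+\tfrac12L^2c^2\gamma_ta_t^2+\tfrac12LG^2\gamma_t^2 .
\end{split}
\end{equation}
The last two terms are summable by Step 1 and \eqref{eq:steps}. By Lemma \ref{lem:mono}, $\E[f(z_t)]$ has a finite limit $F^*$ and $\sum_t\gamma_tb_t^2<\infty$.

\medskip\noindent\textit{Step 3: the cube of the gradient norm.}
The triangle inequality and Lemma \ref{lem:aux} give $b_{t+1}\leq b_t+L\rms{z_{t+1}-z_t}\leq b_t+LG\gamma_t$. For $b,h\geq0$ we have $(b+h)^3-b^3\leq3h(b+h)^2\leq6hb^2+6h^3$. Therefore
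\begin{equation}\label{eq:three}
b_{t+1}^3\leq b_t^3+6LG\gamma_tb_t^2+6(LG\gamma_t)^3 .
\end{equation}
The last two terms are summable by Step 2 and \eqref{eq:steps}. By Lemma \ref{lem:mono} with $W_t=0$, the sequence $b_t^3$ converges, and hence so does $b_t$. The limit is $0$, because $\sum_t\gamma_tb_t^2<\infty$ and $\sum_t\gamma_t=\infty$.

\medskip
It remains to pass from $z_t$ to $x_t$. The Lipschitz condition and \eqref{eq:taylor} give
\begin{gather*}
\E\|\nabla f(x_t)\|\leq\rms{\nabla f(x_t)}\leq b_t+Lca_t\to0,\\
\big|\E[f(x_t)]-\E[f(z_t)]\big|\leq ca_tb_t+\tfrac12Lc^2a_t^2\to0 .\qedhere
\end{gather*}
\end{proof}

\begin{remark}
The exponent in Step 3 is chosen so that the derivative of $b^3$ produces the factor $b^2$ controlled by Step 2. In continuous time this is Tao's argument \cite{Tao} that a square integrable function $u$ with bounded derivative tends to zero, since $(u^3)'=3u^2u'$ is integrable; see also \cite[Section 2]{Farkas}. For SGD, Bottou et al.\ \cite[Corollary 4.12]{Bottou} also follow the descent estimate by a second one-step estimate. They apply it to $\|\nabla f\|^2$, and must assume that $f$ is twice differentiable and that $\|\nabla f\|^2$ has a Lipschitz gradient. Inequality \eqref{eq:three} needs no additional smoothness. It needs no third moments either, because the cube is taken outside the expectation. We are not aware of an earlier use of \eqref{eq:three} for stochastic gradient methods.
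\end{remark}

\begin{remark}
The proof in \cite{Xu} bounds the momentum through Cauchy products (Lemma 3.3 there), unrolls a recursion for $\E[\nabla f(x_t)^Tm_t]$ (Lemma 3.4), and rearranges the resulting double sums. Inequalities \eqref{eq:one} and \eqref{eq:two} take the place of these steps. That proof then compares $\eta_t$ with its exponential moving average by the Stolz theorem, and finishes with a crossing argument (Lemma 3.1 and Corollary 3.1 there). Inequality \eqref{eq:three} takes the place of both.

A proof shorter than that of \cite{Xu} can also be assembled from the literature. The shortest we know uses the auxiliary sequence as in Steps 1 and 2, which follow the pattern of \cite{Yang,Yan,LiuYuan}, and then invokes \cite[Theorem 2.1(i)]{Li} or one of the lemmas in \cite{Alber,Mairal,Orabona}. That route still contains the crossing argument, inside the cited result. Step 3 starts from the increment bound that one would check in order to apply such a result, and finishes by cubing it and reusing Lemma \ref{lem:mono}.
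\end{remark}

\begin{remark}
Theorem \ref{thm:main} covers step-decay schedules that the condition $\eta_{t-1}/\eta_t\to1$ excludes. For example, let $\alpha>0$ and
\[
\eta_t=\alpha2^{-k}\qquad\text{for }2^k\leq t<2^{k+1},\quad k=0,1,2,\dots
\]
Then $\alpha/t\leq\eta_t<2\alpha/t$, so \eqref{eq:steps} holds, although $\eta_{t-1}/\eta_t=2$ infinitely often.
\end{remark}

Since the theorem controls second moments, it directly gives the guarantees of \cite[Corollary 3.2]{Xu} for the best iterate and for a uniformly sampled iterate.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, as $T\to\infty$,
\[
\min_{t\in[T]}\E\|\nabla f(x_t)\|^2\leq\frac1T\sum_{t=1}^T\E\|\nabla f(x_t)\|^2\to0 .
\]
\end{corollary}

\begin{proof}
The averages of a sequence that tends to zero also tend to zero.
\end{proof}

\section{Conclusions}

The last-iterate convergence of the SUM method follows from the three inequalities \eqref{eq:one}--\eqref{eq:three}. The first makes the error in the second summable, and the second does the same for the third. This proves the theorem of Xu et al.\ for the whole range of $\mu$ and $\lambda$: \textit{i)} without a crossing argument, \textit{ii)} without a condition on the ratio of consecutive step sizes, and \textit{iii)} with convergence of the gradient in mean square.

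\end{document}
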